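\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\klbin}{\operatorname{kl}}
\newcommand{\Bern}{\operatorname{Bern}}
\newcommand{\Dir}{\operatorname{Dir}}
\newcommand{\Rpre}{\mathcal{R}_{\rm pre}}
\newcommand{\Rpost}{\mathcal{R}_{\rm post}}
\newcommand{\eps}{\varepsilon}

\title{Timing Has a Ceiling:\\The Largest Regret Gain from Post-Surrogate Acquisition in Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider contextual bandits in which only $B$ of $T$ primary outcomes can be measured, and the decision to measure is taken either before or after a free surrogate is seen. Lee and Kosorok (2026) gave a family on which waiting for the surrogate divides minimax regret by a factor of order $T/B$. We determine how large this factor can be in i.i.d.\ environments. It never exceeds $T/B$. Suppose the family is closed under mixtures, as models defined by moment bounds are, and its members share one law for contexts and surrogates. Then the largest factor is $\Theta(L)$, where $L=\min\{B,T/B\}$, with universal constants. If in addition $N$ policies suffice to act optimally, it is $\min\{L,N\sqrt L\}$ up to logarithmic factors, and $\Theta(\sqrt L)$ for each fixed $N$. The possible gain thus peaks at $B=\sqrt T$, where it has order $T^{1/4}$ for a fixed number of policies. All these rates are attained with two actions and a binary surrogate that reports only the noise level. On the simplest such example, acquiring the low-noise outcomes gives regret $O(\sqrt T+T/B)$, while every rule that favors high residual variance has regret $\Omega(T/\sqrt B)$.
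\end{abstract}

\section{Introduction}

A study that can afford to follow up only some of its participants can select them at treatment time, or it can wait for a cheap early signal. Waiting complicates the design, so it is useful to know the most it could achieve. \citet{lee2026} formalized this choice for contextual bandits. With context $X_t$, action $A_t$, surrogate $S_t$, and costly primary outcome $Y_t$, the two orders are
\[
\text{PRE:}\quad X_t\to A_t\to\text{acquire }Y_t?\to S_t,
\qquad
\text{POST:}\quad X_t\to A_t\to S_t\to\text{acquire }Y_t?
\]
Their Theorem 2 gives two environments on which, with $B$ acquisitions in $T$ rounds, a POST learner has regret at most $1/2$ and every PRE learner has worst-case regret at least $T/(8B)$.

In that example a single well-chosen outcome identifies the environment. This relies on the learner knowing that the population is never a blend of the two environments. Many models give no such assurance. A bound on the residual second moment, for instance, holds for a blend whenever it holds for the components. We therefore ask how large the ratio of PRE to POST minimax regret can be, both for arbitrary families and for families closed under mixtures. Write $L=\min\{B,T/B\}$. We prove the following.
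\begin{itemize}[leftmargin=1.4em]
\item The ratio is always at most $T/B$, by an elementary reduction. For mixture-closed families in which the surrogate carries no information about the environment, it is $O(L)$. The constant is independent of the numbers of contexts, actions, policies, and surrogate values.
\item For mixture-closed families in which $N\le\sqrt L$ policies suffice to act optimally, the ratio is $O(N\sqrt{L\log N})$. This holds for any number of actions, even if the surrogate is informative.
\item One two-action construction attains $T/B$, $L$, and $N\sqrt L$, the last for $N\le\sqrt L/\log(2L)$. On its simplest version, PRE learners are held to the general worst-case rate $T/\sqrt B$. So are all POST learners whose acquisition probability increases with residual variance.
\end{itemize}

Besides \citet{lee2026}, the closest questions concern the maximal gain from adaptivity on convex input sets \citep{krieg2024} and the gain of active over passive sampling \citep{sabato2014,hanneke2015}. Our proofs build on two-point arguments for convex models \citep{donoho1991} and on the information-theoretic analysis of minimax regret \citep{russo2016,lattimore2019}. Appendix~\ref{app:related} says what is taken from these and other sources.

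\section{The Regret Gain from Acquisition Timing}

Contexts, actions, surrogates, and outcomes take values in finite sets, with outcomes in $[0,1]$. No bound below depends on the sizes of these sets. An \emph{environment} $P$ assigns to each action $a$ a mass function $P(x,s,y\mid a)$ whose $x$-marginal does not depend on $a$. In round $t$, a fresh context $X_t$ is drawn, the learner selects $A_t$, and $(S_t,Y_t)$ is drawn from $P$ given $(X_t,A_t)$. The learner sees $S_t$, draws $Q_t\sim\Bern\{\rho_t(X_t,A_t,S_t)\}$, and sees $Y_t$ if $Q_t=1$. The function $\rho_t$ may depend on the past. A POST learner may use any $\rho_t$, while a PRE learner must use one that ignores its third argument. Both must satisfy $\sum_tQ_t\le B$ on every path, where $B\in\{1,\ldots,T\}$.

With $r_P(x,a)=\E_P(Y\mid X=x,A=a)$, regret is $R_T=\sum_{t=1}^T\{\max_ar_P(X_t,a)-r_P(X_t,A_t)\}$. For a family $\calP$ of environments known to the learner, define
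\[
\Rpre=\inf_{\rm PRE}\sup_{P\in\calP}\E_PR_T,
\qquad
\Rpost=\inf_{\rm POST}\sup_{P\in\calP}\E_PR_T,
\qquad
\Gamma(\calP)=\Rpre/\Rpost,
\]
with $0/0=1$. We call $\Gamma(\calP)$ the \emph{timing gain}. Three properties of $\calP$ will matter.
\begin{itemize}[leftmargin=1.4em]
\item It is \emph{mixture-closed} if $(1-\lambda)P+\lambda P'\in\calP$ whenever $P,P'\in\calP$ and $\lambda\in[0,1]$. In such a mixture the component is redrawn on every round.
\item It is \emph{ancillary} if the marginal $P(x,s\mid a)$ is the same for all $P\in\calP$. The free observations then say nothing about the optimal action, as in the example of \citet{lee2026}.
\item It is \emph{represented by $N$ policies} if some set $\Pi$ of at most $N$ maps from contexts to actions contains an optimal one for each $P\in\calP$. This is their condition $\operatorname{App}_T(\Pi)=0$. Without contexts, the $K$ actions represent every family.
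\end{itemize}
For example, fix the law of $(X,S)$. Bound $\E[\{Y-h(X,A,S)\}^2\mid X,A,S]$ around a given predictor $h$, or require $\E(Y\mid X,A,S)$ to be linear, Lipschitz, increasing in $S$, or constant in $S$. Any combination of these constraints defines a mixture-closed ancillary family. Throughout, logarithms are natural and $c,C$ are universal positive constants.

\section{Upper Limits on the Timing Gain}

Each limit on $\Gamma$ is a lower bound on the regret of every POST learner, valid for every family of the stated type. We begin with no structure and then add mixture closure.

\subsection{Arbitrary Families}

\begin{theorem}[Timing gain without structure]
\label{thm:general}
Every family satisfies $\Rpre\le(T/B)\Rpost$.
\end{theorem}

The ratio $T/(4B)$ obtained by \citet{lee2026} is therefore within a factor of four of the largest possible. In particular, bounded POST regret always implies $O(T/B)$ PRE regret.

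\subsection{Mixture-Closed Families}

Theorem~\ref{thm:general} permits the largest gain at the smallest budget. Under mixture closure, a small budget also limits the gain.

\begin{theorem}[Timing gain under mixture closure]
\label{thm:convex}
If $\calP$ is mixture-closed and ancillary, then some learner that acquires nothing has worst-case regret at most $6000\,B\,\Rpost$. Hence $\Gamma(\calP)\le6000\,L$.
\end{theorem}

For the proof, we pass from the mean of a prior toward its individual environments in $O(B)$ random steps. Each step is too small to be resolved from $B$ outcomes. Each therefore raises the expected optimal value by only $O(\Rpost/T)$, apart from a negligible error.

A further square root is lost when there are few policies.

\begin{theorem}[Timing gain with $N$ policies]
\label{thm:policies}
If $\calP$ is mixture-closed and represented by $N\ge2$ policies, then
\[
\Gamma(\calP)\le300\,(1+8N^2/L)\,N\sqrt{L\log N}.
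\]
The family need not be ancillary.
\end{theorem}

A POST learner with small regret must distinguish nearby environments on opposite sides of a tie between two policies. Its own actions near the tie are therefore informative and cheap. We reuse those actions in a PRE learner. A count of all the relevant ties would give $N^2$ in place of $N$, and a spanning-tree argument removes the extra factor.

\section{Families That Attain the Limits}

We now construct families in which $\E(Y\mid X,A,S)=\E(Y\mid X,A)$ and the surrogate marks the rare rounds with little noise. The synthetic experiments of \citet{lee2026} have the same mean-independence property.

\paragraph{Construction.}
Fix integers $k\ge1$ and $1\le d\le\lceil\log(2L)\rceil$, so that $d\le B$. Put
\[
q=d/(144B),\qquad\sigma=\sqrt q\le1/12 .
\]
The actions are $0$ and $1$. A context is a triple $(z,i,b)$ of independent uniform coordinates, with $z,i\in\mathbb F_2^d$ and $b\in\{1/2+j/(2k):0\le j<k\}$. The surrogate is $\Bern(q)$, independent of the context and action. For a distribution $w$ on $\mathbb F_2^d$, environment $P_w$ draws an independent hidden label $\xi\sim w$ on each round and sets
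\[
y_0=\tfrac12+\sigma\left[(-1)^{\langle z,\xi\rangle}+A\,(\one\{\xi=i\}-b)\right],
\qquad
Y=y_0\ \text{ if }S=1,\qquad Y\sim\Bern(y_0)\ \text{ if }S=0.
\]
The advantage of action $1$ in context $(z,i,b)$ is $\sigma(w_i-b)$. The family $\calP_{d,k}$ of all $P_w$ is mixture-closed and ancillary. Its \emph{pure} members are those with $w$ a point mass.

The conditional variance of $Y$ is at least $2/9$ at $S=0$ and at most $1/36$ at $S=1$. Call a learner \emph{residual-monotone} if $\rho_t(x,a,1)\le\rho_t(x,a,0)$ at every history. Every PRE learner is residual-monotone. So is the residual-proportional allocation in the Audited Surrogate Bandit of \citet{lee2026}, provided its residual score ranks the two states in the order of these variances.

\begin{theorem}[Regret separation from noise level alone]
\label{thm:example}
The following hold for all $T$, $B$, and $d,k$ as above.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
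\item Every residual-monotone learner has $\E R_T\ge2^{-d}\sigma T/16$ on some pure member of $\calP_{d,k}$.
\item There is a POST learner that satisfies, on every member of $\calP_{d,k}$,
\[
\E R_T\le C\,2^{-d}\sigma T\left\{\frac{1+d^{-1}\log(2L)}{L}+\frac1{k\sqrt L}\right\}.
\]
\item There is a POST learner with $\E R_T\le12\sqrt B$ on both pure members of $\calP_{1,1}$.
\end{enumerate}
\end{theorem}

For $d=k=1$, part (a) gives $T/(384\sqrt B)$. Up to logarithms, this is the rate that \citet[Theorem 3]{lee2026} guarantee for any two-action, two-policy problem. POST regret is $O(\sqrt B)$ on the two pure members and $O(\sqrt T+T/B)$ on all their mixtures. At $B=\sqrt T$, the mixture-closed family thus separates $T^{3/4}$ from $T^{1/2}$. Varying $d$ and $k$ matches the remaining upper limits.

\begin{corollary}[Largest timing gain]
\label{cor:main}
Let $\Gamma_N(T,B)$ be the supremum of $\Gamma(\calP)$ over mixture-closed ancillary families represented by $N\ge2$ policies. Then
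\[
c\min\left\{N\sqrt L,\ \frac{L}{\log(2L)}\right\}
\le\Gamma_N(T,B)\le
C\min\left\{N\sqrt{L\log N},\ L\right\}.
\]
In particular, $\Gamma_N(T,B)=\Theta(\sqrt L)$ for fixed $N$. Moreover, $cL\le\Gamma_N(T,B)\le CL$ whenever $N\ge7L$.
\end{corollary}

\section{Discussion}

The bounded regret in the separation of \citet{lee2026} does not survive blending. The mixtures of their two environments form a two-policy ancillary family with $\Rpre\ge T/(8B)$. Corollary~\ref{cor:main} then forces $\Rpost\ge cT/(B\sqrt L)\ge c\sqrt{T/B}$. More generally, under mixture closure the largest gain rises with the budget until $B=\sqrt T$ and then falls. Below that point there are too few outcomes to learn much from. Above it there are too few rounds per acquisition to be very selective.

The direction in which acquisition should be shifted depends on the model. Their Theorem 1 shows that favoring large residuals minimizes the variance of the augmented estimator. Theorem~\ref{thm:example} shows that when the surrogate is known not to shift the mean, this preference can forfeit the whole gain, whatever estimator is used.

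Our results concern expected regret in i.i.d.\ environments with finite alphabets, and the constants are not optimized. The PRE learner in Theorem~\ref{thm:policies} comes from minimax duality and need not be efficient. The logarithmic gap in Corollary~\ref{cor:main} for intermediate $N$ remains open.

\begin{thebibliography}{99}\small
\bibitem[Abernethy et~al.(2009)]{abernethy2009} J.~Abernethy, A.~Agarwal, P.~L. Bartlett, and A.~Rakhlin. A stochastic view of optimal regret through minimax duality. \emph{COLT}, 2009.
\bibitem[Audibert and Tsybakov(2007)]{audibert2007} J.-Y. Audibert and A.~B. Tsybakov. Fast learning rates for plug-in classifiers. \emph{Annals of Statistics}, 35, 2007.
\bibitem[Bhat et~al.(2026)]{bhat2026} A.~Bhat, H.~Luo, and A.~Saha. One good source is all you need: Near-optimal regret for bandits under heterogeneous noise. arXiv:2602.14474, 2026.
\bibitem[Cesa-Bianchi et~al.(2004)]{cesa2004} N.~Cesa-Bianchi, A.~Conconi, and C.~Gentile. On the generalization ability of on-line learning algorithms. \emph{IEEE Transactions on Information Theory}, 50, 2004.
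\bibitem[Cesa-Bianchi et~al.(2005)]{cesa2005} N.~Cesa-Bianchi, G.~Lugosi, and G.~Stoltz. Minimizing regret with label efficient prediction. \emph{IEEE Transactions on Information Theory}, 51, 2005.
\bibitem[Chen et~al.(2024)]{chen2024} F.~Chen, D.~J. Foster, Y.~Han, J.~Qian, A.~Rakhlin, and Y.~Xu. Assouad, Fano, and Le Cam with interaction: A unifying lower bound framework and characterization for bandit learnability. arXiv:2410.05117, 2024.
\bibitem[Donoho and Liu(1991)]{donoho1991} D.~L. Donoho and R.~C. Liu. Geometrizing rates of convergence, II. \emph{Annals of Statistics}, 19, 1991.
\bibitem[Foster et~al.(2022)]{foster2022} D.~J. Foster, A.~Rakhlin, A.~Sekhari, and K.~Sridharan. On the complexity of adversarial decision making. \emph{NeurIPS}, 2022.
\bibitem[Hanneke and Yang(2015)]{hanneke2015} S.~Hanneke and L.~Yang. Minimax analysis of active learning. \emph{JMLR}, 16, 2015.
\bibitem[Krieg et~al.(2024)]{krieg2024} D.~Krieg, E.~Novak, and M.~Ullrich. On the power of adaption and randomization. arXiv:2406.07108, 2024.
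\bibitem[Lattimore and Szepesv\'ari(2019)]{lattimore2019} T.~Lattimore and C.~Szepesv\'ari. An information-theoretic approach to minimax regret in partial monitoring. \emph{COLT}, 2019.
\bibitem[Lee and Kosorok(2026)]{lee2026} K.~Lee and M.~R. Kosorok. The surrogate is not the reward: Post-surrogate primary-outcome acquisition in contextual bandits. arXiv:2610.06610, 2026.
\bibitem[Micchelli(1973)]{micchelli1973} C.~A. Micchelli. The saturation class and iterates of the Bernstein polynomials. \emph{Journal of Approximation Theory}, 8, 1973.
\bibitem[Russo and Van~Roy(2016)]{russo2016} D.~Russo and B.~Van~Roy. An information-theoretic analysis of Thompson sampling. \emph{JMLR}, 17, 2016.
\bibitem[Sabato and Munos(2014)]{sabato2014} S.~Sabato and R.~Munos. Active regression by stratification. arXiv:1410.5920, 2014.
\bibitem[Tao(2026)]{tao2026} S.~Tao. The minimax value of outcome feedback in budget-constrained adaptive sampling. arXiv:2611.28252, 2026.
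\bibitem[Tucker et~al.(2023)]{tucker2023} A.~D. Tucker, C.~Biddulph, C.~Wang, and T.~Joachims. Bandits with costly reward observations. \emph{UAI}, 2023.
\end{thebibliography}

\appendix

\section{Preliminaries and the Bound for Arbitrary Families}

\paragraph{Values.}
An \emph{action rule} is a conditional distribution $p(a\mid x)$, and a policy is a deterministic action rule. Define
\[
u_P(p)=\sum_{x,a,s,y}p(a\mid x)\,y\,P(x,s,y\mid a),\qquad
V(P)=\max_pu_P(p),\qquad\Delta_P(p)=V(P)-u_P(p).
\]
The value $u_P(p)$ is linear in $P$ and in $p$, so $V$ is convex. If a learner uses rule $p_t$ in round $t$ and $\widehat p=T^{-1}\sum_tp_t$, then $\E_PR_T=T\,\E_P\Delta_P(\widehat p)$. For a finitely supported prior $\mu$ with mean $\bar P$, and for a pair $P,P'$, put
\begin{align*}
G(\mu)&=\min_p\E_\mu\Delta_P(p)=\E_\mu V(P)-V(\bar P),\\
J(P,P')&=\min_p\{\Delta_P(p)+\Delta_{P'}(p)\}=V(P)+V(P')-2V\{(P+P')/2\}.
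\end{align*}

\paragraph{Minimax duality.}
There are finitely many deterministic learners of each type, and by perfect recall randomized learners are equivalent to mixtures of them. Both infima are therefore attained. By the minimax theorem, $\Rpre$ is the supremum, over finitely supported priors, of the least Bayes regret of a PRE learner.

\paragraph{Two-point bound.}
Fix an optimal POST learner and write $\eps=\Rpost/T$, so that $\E_P\Delta_P(\widehat p)\le\eps$ on $\calP$. Suppose the laws of $\widehat p$ under $P,P'\in\calP$ are at total variation distance $\delta$. Integrating $\Delta_P+\Delta_{P'}\ge J(P,P')$ against the minimum of these laws gives Le Cam's bound
\begin{equation}
\label{eq:lecam}
(1-\delta)J(P,P')\le2\eps .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Acquire every outcome in rounds $1,\ldots,B$. In these rounds run the POST learner, showing it only the outcomes it requests. Afterward use the rule $B^{-1}\sum_{t\le B}p_t$. This is a PRE learner, and its regret is $(T/B)\,\E_P\sum_{t\le B}\Delta_P(p_t)\le(T/B)\Rpost$, because $\Delta_P\ge0$.
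\end{proof}

If $\eps=0$, Theorem~\ref{thm:general} gives $\Rpre=0$. We may therefore assume $\eps>0$ in Appendix~\ref{app:policies}.

\section{Proof of the Bound under Mixture Closure}
\label{app:convex}

Let $\calP$ be mixture-closed and ancillary. By the minimax theorem,
\[
D:=\min_p\sup_{P\in\calP}\Delta_P(p)=\sup_\mu G(\mu)\le1.
\]
Always using a minimizer $p^0$ gives regret at most $TD$, so it suffices to prove $D\le6000B\eps$.

\subsection{Reduction to $B$ labels}

Fix finitely many environments $P^i\in\calP$ and call their indices \emph{labels}. For a real vector $w$, define $u_w=\sum_iw_iu_{P^i}$, $V(w)=\max_pu_w(p)$, and $\Delta_w=V(w)-u_w$. Then $V$ is convex, Lipschitz, and positively homogeneous.

Let $w$ be a probability vector. By ancillarity, the conditional outcome law in $\sum_iw_iP^i$ is $\sum_iw_iP^i(y\mid x,a,s)$. A run of the POST learner can thus be simulated from $B$ independent labels with law $w$. Generate contexts and surrogates from their common law, and at the $j$th acquisition generate the outcome from the environment named by the $j$th label. Hence there is a randomized map $\mathsf A$ from $B$ labels to action rules, not depending on $w$, that returns $\widehat p$ and satisfies
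\begin{equation}
\label{eq:labels}
\E\Delta_w(\mathsf A)\le\eps\qquad\text{when the labels are i.i.d.\ with law }w.
\end{equation}

\subsection{Pairs of environments}

\begin{lemma}
\label{lem:pairs}
For all $P,P'\in\calP$, $J(P,P')\le1296B\eps$.
\end{lemma}

\begin{proof}
Let $P_\lambda=(1-\lambda)P+\lambda P'$ and $\phi(\lambda)=(1-\lambda)V(P)+\lambda V(P')-V(P_\lambda)$. The function $\phi$ is concave, vanishes at $0$ and $1$, and has $J(P,P')=2\phi(1/2)$. Assume $\phi\not\equiv0$. By symmetry we may take a maximizer $\lambda^\star\in(0,1/2]$.

\emph{An indistinguishable grid.}
Put $k=\lceil8\sqrt B\rceil$ and $\lambda_j=\lambda^\star j^2/k^2$ for $0\le j\le k+1$. Then $\lambda_{k+1}\le81/128$. For $1\le j\le k$, the Bernoulli divergence satisfies
\[
\klbin(\lambda_{j-1}\|\lambda_{j+1})
\le\frac{(\lambda_{j+1}-\lambda_{j-1})^2}{\lambda_{j+1}(1-\lambda_{j+1})}
\le\frac{22}{k^2}\le\frac1{2B}.
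\]
By Pinsker's inequality, the corresponding samples of $B$ labels are within total variation $1/2$. Thus \eqref{eq:lecam} gives $J(P_{\lambda_{j-1}},P_{\lambda_{j+1}})\le4\eps$.

\emph{Summing slope changes.}
Let $d_j=\lambda_j-\lambda_{j-1}$, which increases with $j$, and let $\theta_j=\{\phi(\lambda_j)-\phi(\lambda_{j-1})\}/d_j$. Consider the prior on $\{P_{\lambda_{j-1}},P_{\lambda_{j+1}}\}$ with mean $P_{\lambda_j}$. Its value of $G$ equals $(\theta_j-\theta_{j+1})d_jd_{j+1}/(d_j+d_{j+1})$ and is at most $J(P_{\lambda_{j-1}},P_{\lambda_{j+1}})$. Hence $\theta_j-\theta_{j+1}\le8\eps/d_j$. Since $\theta_{k+1}\le0$ and $\lambda_j/d_j=j^2/(2j-1)\le k$,
\[
\phi(\lambda^\star)=\sum_{j=1}^k\lambda_j(\theta_j-\theta_{j+1})+\lambda_k\theta_{k+1}\le8\eps k^2\le648B\eps.\qedhere
\]
\end{proof}

\subsection{One Dirichlet step}

The next lemma moves all mixing weights at once. Coordinates with $w_i=0$ stay at zero.

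\begin{lemma}
\label{lem:dirichlet}
Let $w$ be a probability vector, $m>0$, and $W\sim\Dir(mw)$. Then
\[
\E V(W)-V(w)\le2\eps+2^{B+1}(80/81)^mD .
\]
\end{lemma}

\begin{proof}
Let $U_i$ be independent Gamma variables with shapes $a_i=mw_i$ and scale one. Write $|\cdot|$ for the sum of coordinates. We may take $W=U/|U|$, which is independent of $|U|\sim\operatorname{Gamma}(m)$. Thus $\E V(U)=m\E V(W)$. Given $U$, draw independent counts $n_i\sim\operatorname{Poisson}(U_i/40)$. We bound
\[
\mathsf R:=\E V(U)-\E V\{\E(U\mid n)\}
\]
from both sides. Any action rule $p$ computed from $n$ and independent randomness has $\E\Delta_U(p)\ge\mathsf R$.

\emph{Upper bound.}
Given $U$ and $|n|$, the counted labels in random order are i.i.d.\ with law $W$. If $|n|\ge B$, apply $\mathsf A$ to the first $B$ of them. Otherwise return $p^0$. By \eqref{eq:labels} and $\E(2^{-|n|}\mid U)=e^{-|U|/80}$,
\begin{equation}
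\label{eq:riskupper}
\mathsf R\le m\eps+2^BD\,\E\bigl(|U|e^{-|U|/80}\bigr)\le m\eps+m2^B(80/81)^mD.
\end{equation}

\emph{Convex-order comparison.}
We claim that
\begin{equation}
\label{eq:order}
\E V(U)\ge\E V\{a+2(n-\E n)\}.
\end{equation}
The generating function of $n_i$ is $\{(41-z)/40\}^{-a_i}=\exp\{a_i\sum_{j\ge1}41^{-j}(z^j-1)/j\}$. So $n_i$ has the law of $\sum_jjH_{ij}$, with $H_{ij}$ independent Poisson variables of means $a_i41^{-j}/j$.

The variable $U_i$ has the law of the sum of the points of a Poisson process with intensity $a_ix^{-1}e^{-x}\,dx$ on $(0,\infty)$. The intensity of $[2j,2j+2)$ is at least
\[
\frac{a_ie^{-2j}(1-e^{-2})}{2j+2}\ge\frac{a_ie^{-2j}}{5j}\ge\frac{a_i41^{-j}}{j},
\]
because $5e^2<41$. We can therefore realize $H_{ij}$ by independently marking points in that interval with a suitable constant probability. Given all marked counts, the marked points in interval $j$ have some mean $c_j\in[2j,2j+2)$, and the unmarked points are unaffected. Hence
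\[
\E(U_i\mid H)=a_i+\sum_jc_j(H_{ij}-\E H_{ij}).
\]
Jensen's inequality gives $\E V(U)\ge\E V\{\E(U\mid H)\}$. The variables $H_{ij}-\E H_{ij}$ are independent and centered. As a function of the coefficient of any one of them, the last expectation is convex and is minimized at zero. Lowering each coefficient from $c_j$ to $2j$ thus cannot increase it. The series converge in $L^1$ and $V$ is Lipschitz, so \eqref{eq:order} follows.

\emph{Lower bound.}
Gamma--Poisson conjugacy gives $\E(U\mid n)=a+(40/41)(n-\E n)$. The function $f(\theta)=\E V\{a+\theta(n-\E n)\}-V(a)$ is convex and nonnegative with $f(0)=0$, so $f(40/41)\le f(2)/2$. By \eqref{eq:order},
\[
\mathsf R=\E V(U)-V(a)-f(40/41)\ge\tfrac12\{\E V(U)-V(a)\}=\tfrac m2\{\E V(W)-V(w)\}.
\]
Comparison with \eqref{eq:riskupper} proves the lemma.
\end{proof}

\subsection{Iteration}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Fix a prior $\mu$, label its support, and regard $\mu$ as a probability vector. Set $m=1000B$. Start from $W^{0}=\mu$, draw $W^{j+1}\sim\Dir(mW^j)$, and let $W=W^m$. Lemma~\ref{lem:dirichlet} gives
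\[
\E V(W)-V(\mu)\le2m\eps+m2^{B+1}(80/81)^mD .
\]
One step preserves means and replaces the product $w_iw_l$ in expectation by $(mw_iw_l+w_i\one\{i=l\})/(m+1)$. Therefore
\[
\E W_iW_l=(1-\alpha)\mu_i\mu_l+\alpha\mu_i\one\{i=l\},
\qquad\alpha=1-\{m/(m+1)\}^m\ge1/2 .
\]
Draw a label $\zeta$ from $W$, and let $e_\zeta$ be its unit vector. Then $\zeta\sim\mu$ and $\E(W\mid\zeta)=\mu+\alpha(e_\zeta-\mu)$. The function $\psi(\theta)=\E V\{\mu+\theta(e_\zeta-\mu)\}-V(\mu)$ is convex with minimum at zero. With Jensen's inequality this gives $\psi(1/2)\le\psi(\alpha)\le\E V(W)-V(\mu)$. By Lemma~\ref{lem:pairs},
\[
G(\mu)=\E J(P^\zeta,\bar P)+2\psi(1/2)\le5296B\eps+4000B\,2^B(80/81)^{1000B}D .
\]
Since $(81/80)^{1000}>2\cdot10^5$, the coefficient of $D$ is at most $1/25$. Taking the supremum over $\mu$ gives $D\le6000B\eps$. Together with Theorem~\ref{thm:general}, this gives $\Gamma(\calP)\le6000L$.
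\end{proof}

\section{Proof of the Bound for $N$ Policies}
\label{app:policies}

We construct a PRE learner for each prior. It learns during the first $n=\lceil T/L\rceil$ rounds. If $B^2\ge T$, then $n=B$, it acquires all these outcomes, and its observation is $O=(X,A,S,Y)$. If $B^2<T$, then $L=B$, it acquires nothing, and its observation is $O=(X,A,S)$. Write $P^p$ for the law of $O$ under environment $P$ and action rule $p$, and extend this notation linearly to signed combinations of environments. The divergence $\KL(P^p\|P'^p)$ is linear in $p$. Terms $0/0$ in sums over $o$ are zero.

For each $P\in\calP$, fix the index $\iota(P)$ of an optimal policy in $\Pi$. Given a prior $\mu$, let
\[
\mu_j=\mu(\iota=j),\qquad P_j=\E_\mu(P\mid\iota=j)\in\calP,\qquad
I(p)=\sum_j\mu_j\KL(P_j^p\|\bar P^p),
\]
omitting indices with $\mu_j=0$. Thus $I(p)$ is the mutual information between $\iota$ and $O$. Policy $j$ is optimal for every environment averaged in $P_j$, so $\E_\mu\Delta_P(p)=\sum_j\mu_j\Delta_{P_j}(p)$. Let $\bar\pi\in\Pi$ be optimal for $\bar P$, and write $g_j=\Delta_{P_j}(\bar\pi)$. Then $G:=G(\mu)=\sum_j\mu_jg_j$.

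\begin{proposition}[An informative action rule]
\label{prop:ratio}
For every finitely supported prior there is an action rule $p$ with
\[
\E_\mu\Delta_P(p)\le4N^2G,
\qquad
G\le160N\eps\sqrt L+100N\eps\sqrt{T\,I(p)} .
\]
\end{proposition}

If $G\le160N\eps\sqrt L$, the rule $\bar\pi$ suffices. In the next two subsections we assume $G>160N\eps\sqrt L$.

\subsection{Information at a switch between policies}

For each $i$, follow the ray $(1-\lambda)\bar P+\lambda P_i$ as $\lambda$ increases, starting with policy $\bar\pi$ at $\lambda=0$. Each policy's value is affine in $\lambda$. Whenever, at some $\lambda<1$, a policy in $\Pi$ with larger slope than the current one is also optimal, switch to an optimal policy in $\Pi$ of largest slope. Each ray has at most $N-1$ switches, at distinct positions. For a switch $e$ from $\pi$ to $\pi'$ at position $\lambda_e$ on ray $i$, define, for every index $j$,
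\[
\kappa_e(j)=u_{P_j-\bar P}(\pi')-u_{P_j-\bar P}(\pi),
\qquad
\omega_e=\frac{\lambda_e}{\mu_i(1-\lambda_e)} .
\]
Then $\kappa_e(i)>0$ and $\sum_j\mu_j\kappa_e(j)=0$. Along ray $i$, the regret of $\bar\pi$ rises from $0$ to $g_i$, and its slope increases by $\kappa_e(i)$ at switch $e$. Hence
\begin{equation}
\label{eq:switchsum}
G=\sum_i\mu_i\sum_{e\text{ on ray }i}(1-\lambda_e)\kappa_e(i).
\end{equation}

\begin{lemma}
\label{lem:switch}
Let $e$ be a switch from $\pi$ to $\pi'$ on ray $i$. Put $\nu_j=(1-\lambda_e)\mu_j+\lambda_e\one\{j=i\}$ and $M=\sum_j\nu_jP_j$. Let $Z=\sum_jz_jP_j$, where $\sum_jz_j=0$ and $|z_j|\le\nu_j$. If $\gamma:=u_Z(\pi')-u_Z(\pi)\ge G/(4N)$, then some action rule $p$ satisfies
\[
\sum_o\frac{Z^p(o)^2}{M^p(o)}\ge\frac{\gamma^2}{300\eps^2T},
\qquad
\E_\mu\Delta_P(p)\le3(1+\omega_e)G .
\]
\end{lemma}

\begin{proof}
Put $h=4\eps/\gamma\le1/(10\sqrt L)$ and $M_\pm=M\pm hZ$. Both $M_\pm$ belong to $\calP$ and lie pointwise between $(1-h)M$ and $(1+h)M$. Since $\pi$ and $\pi'$ are both optimal at $M$,
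\[
J(M_-,M_+)\ge u_{M_-}(\pi)+u_{M_+}(\pi')-2V(M)=h\gamma=4\eps .
\]
By \eqref{eq:lecam} and Pinsker's inequality, the divergence of the POST learner's transcript law under $M_-$ from that under $M_+$ is at least $1/2$. Take $p=\E_{M_-}\widehat p$.

\emph{Information.}
If $B^2\ge T$, the chain rule bounds the transcript divergence by $T\KL(M_-^p\|M_+^p)$. If $B^2<T$, we must add the contribution of at most $B$ acquired outcomes. The likelihood ratio of $Y$ given $(X,A,S)$ differs from one by at most $\{(1+h)/(1-h)\}^2-1\le5h$. Since $\KL\le\chi^2$, that contribution is at most $25h^2B\le1/4$. In both cases,
\[
\frac1{4T}\le\KL(M_-^p\|M_+^p)\le\frac{4h^2}{0.9}\sum_o\frac{Z^p(o)^2}{M^p(o)} .
\]
Substituting $h=4\eps/\gamma$ gives the first claim.

\emph{Regret.}
The POST guarantee gives $\Delta_{M_-}(p)\le\eps$, so $u_{M_-}(p)\ge u_{M_-}(\bar\pi)-\eps$. Equivalently, $\sum_j\nu_j'\Delta_{P_j}(p)\le\sum_j\nu'_jg_j+\eps$, where $\nu'_j=\nu_j-hz_j\in[0.9\nu_j,1.1\nu_j]$. Therefore
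\[
(1-\lambda_e)\E_\mu\Delta_P(p)\le2\{(1-\lambda_e)G+\lambda_eg_i+\eps\}.
\]
Using $\mu_ig_i\le G$ and $1/(1-\lambda_e)=1+\omega_e\mu_i$, we get $\E_\mu\Delta_P(p)\le2(1+\omega_e)(G+\eps)\le3(1+\omega_e)G$.
\end{proof}

\subsection{Choosing the switch}

\begin{proof}[Proof of Proposition~\ref{prop:ratio}]
It suffices to find $p$ with $\E_\mu\Delta_P(p)\le4N^2G$ and
\begin{equation}
\label{eq:target}
I(p)\ge G^2/(9600N^2\eps^2T).
\end{equation}
Call a switch \emph{near} if $\omega_e\le N^2$ and \emph{far} otherwise. On each ray the near switches come first. One of the two types contributes at least $G/2$ to \eqref{eq:switchsum}.

\emph{Near switches: a spanning tree.}
Suppose the near switches do. Process those of all rays in order of increasing position, breaking ties arbitrarily. Keep a switch if its target is neither $\bar\pi$ nor the target of an earlier one. The source of each switch has already been reached. So the kept switches form a tree on a subset of $\Pi$, rooted at $\bar\pi$, with at most $N-1$ edges.

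Fix $i$ and $\lambda$. The sum of $\kappa_e(i)$ over near switches on ray $i$ with $\lambda_e\le\lambda$ telescopes to $u_{P_i-\bar P}(\pi)-u_{P_i-\bar P}(\bar\pi)$, where $\pi$ is the last policy they reach. The tree joins $\bar\pi$ to $\pi$ by edges with positions at most $\lambda$, and the sum of $\kappa_e(i)$ along that path telescopes to the same quantity. It is therefore at most $\sum_{e\text{ kept},\,\lambda_e\le\lambda}|\kappa_e(i)|$. Integrating over $\lambda\in[0,1]$ and averaging over $i$ gives
\[
G/2\le\sum_{e\text{ kept}}(1-\lambda_e)\sum_j\mu_j|\kappa_e(j)| .
\]
Choose a kept switch $e$ whose term is at least $G/(2N)$.

\emph{Near switches: information.}
Let $F=\{j:\kappa_e(j)>0\}$ and $Z=(1-\lambda_e)\sum_{j\in F}\mu_j(P_j-\bar P)$. Its coefficients $z_j=(1-\lambda_e)\mu_j(\one\{j\in F\}-\sum_{l\in F}\mu_l)$ meet the conditions of Lemma~\ref{lem:switch}. Because $\kappa_e$ has mean zero,
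\[
\gamma=\tfrac12(1-\lambda_e)\sum_j\mu_j|\kappa_e(j)|\ge G/(4N).
\]
The lemma provides $p$ with $\E_\mu\Delta_P(p)\le3(1+N^2)G\le4N^2G$. Since $M\ge(1-\lambda_e)\bar P$, Pinsker's inequality gives
\[
\sum_o\frac{Z^p(o)^2}{M^p(o)}
\le\sum_o\bar P^p(o)\{\Pr(\iota\in F\mid O=o)-\Pr(\iota\in F)\}^2\le I(p)/2 .
\]
Thus $I(p)\ge G^2/(2400N^2\eps^2T)$, which implies \eqref{eq:target}.

\emph{Far switches.}
Now suppose the far switches contribute at least $G/2$. Since $\sum_i(\mu_i+1/N)\le2$, those on some ray $i$ contribute at least $G(\mu_i+1/N)/4$. One of them, with parameters $\lambda$ and $\omega$, therefore has
\[
\eta:=\mu_i(1-\lambda)\kappa_e(i)\ge\frac G{4N}\left(\mu_i+\frac1N\right).
\]
Take $Z=\lambda(1-\lambda)(P_i-\bar P)$, whose coefficients meet the conditions of Lemma~\ref{lem:switch}. Here
\[
\gamma=\frac{\lambda\eta}{\mu_i}=\frac{\eta}{\mu_i+1/\omega}\ge\frac G{4N}.
\]
Let $p'$ be the rule provided by the lemma. We have $M\ge\lambda(1-\lambda)\max(P_i,\bar P)$ pointwise. Also, $v\log(v/v')-v+v'\ge(v-v')^2/\{2\max(v,v')\}$ by Taylor's theorem. Hence
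\[
\sum_o\frac{Z^{p'}(o)^2}{M^{p'}(o)}\le2\lambda(1-\lambda)\KL(P_i^{p'}\|\bar P^{p'})\le\frac{2\lambda(1-\lambda)}{\mu_i}I(p'),
\]
and so $I(p')\ge\omega\eta^2/(600\eps^2T)$.

Set $\beta=N^2/\omega<1$ and $p=\beta p'+(1-\beta)\bar\pi$. Then $\E_\mu\Delta_P(p)\le(3N^2+4)G\le4N^2G$. Since $I$ is linear and nonnegative, $I(p)\ge N^2\eta^2/(600\eps^2T)$. With $\eta\ge G/(4N^2)$, this is \eqref{eq:target}.
\end{proof}

\subsection{Regret of the PRE learner}

\begin{proof}[Proof of Theorem~\ref{thm:policies}]
Fix a finitely supported prior. In each round $t\le n$, apply Proposition~\ref{prop:ratio} to the current posterior, and write $G_t$ and $I_t$ for the resulting quantities. The chain rule gives $\sum_{t\le n}\E I_t\le\log N$. By Jensen's inequality and $n\ge T/L$,
\[
\bar G:=\frac1n\sum_{t\le n}\E G_t\le160N\eps\sqrt L+100N\eps\sqrt{L\log N}\le300N\eps\sqrt{L\log N}.
\]
After round $n$, use a policy that is optimal for the last posterior mean. Its expected regret per round is $\E G_{n+1}$. Posterior means form a martingale and $V$ is convex, so $\E G_t$ is nonincreasing and $\E G_{n+1}\le\bar G$. Since $n\le2T/L$, the Bayes regret is at most
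\[
(4N^2n+T)\bar G\le300(1+8N^2/L)N\sqrt{L\log N}\;T\eps .
\]
Minimax duality completes the proof.
\end{proof}

\section{Regret Analysis of the Extremal Families}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
\emph{Information available to a residual-monotone learner.}
Draw $\xi$ uniformly once, use the pure environment with that label, and let $\mathcal H$ be the transcript. Residual monotonicity gives $\Pr(Q_t=1,S_t=1)\le q\Pr(Q_t=1)$. So at most $qB$ outcomes with $S=1$ are acquired in expectation. Given its context and action, each takes at most four values and contributes at most $\log4$ to the mutual information. An outcome with $S=0$ contributes at most $\max\klbin(y_0\|1/2)\le4(2\sigma)^2=16q$. No other observation contributes. Hence
\[
I(\xi;\mathcal H)\le18qB=d/8 .
\]
The $d$ bits of $\xi$ are independent, so one of them has mutual information at most $1/8$ with $\mathcal H$. By Pinsker's inequality, any estimate of that bit, and so any estimate of $\xi$, is wrong with probability at least $1/4$.

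\emph{Regret lower bound.}
Let $c_i$ be the average over $(z,b)$ of $(1-b)\,\widehat p(1\mid z,i,b)$, and let $\bar c\ge1/4$ be the average of $1-b$. Since $b\ge1-b$,
\[
\Delta_\xi(\widehat p)\ge2^{-d}\sigma\Bigl(\bar c-c_\xi+\sum_{i\ne\xi}c_i\Bigr).
\]
Estimate $\xi$ by a maximizer of $c_i$. When this estimate is wrong, the right side is at least $2^{-d}\sigma/4$. This proves (a).

\emph{POST construction.}
Acquire whenever $S_t=1$ and budget remains. Because $|\one\{\xi=i\}-b|<1$, the sign of $Y_t-1/2$ on such a round is $(-1)^{\langle z_t,\xi_t\rangle}$. For every $i$, its product with $(-1)^{\langle z_t,i\rangle}$ has mean $w_i$. After $n$ acquisitions, let $\widehat w_i$ be the average of these products. Given the surrogate sequence, it is an average of $n$ independent signs. In context $(z,i,b)$, choose action $1$ exactly when $n\ge64d$ and $\widehat w_i>b$.

\emph{Regret per round.}
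Measure regret in units of $2^{-d}\sigma$. At most one $w_i$ exceeds $1/2$, so a round with $n<64d$ costs at most $1/2$. Let $n\ge64d$ and $\delta_i=|\widehat w_i-w_i|$. A mistake at index $i$ requires $b$ to lie between $w_i$ and $\widehat w_i$. This holds for at most a fraction $2\delta_i+1/k$ of the thresholds, and each such mistake costs at most $\delta_i$. Index $i$ thus contributes at most $2/n+1/(k\sqrt n)$ in expectation.

Use this bound for the at most four indices with $w_i\ge1/4$. For any other index, a mistake requires $\widehat w_i>1/2$, which has probability at most $e^{-n/32}$ by Hoeffding's inequality. Since $2^de^{-n/32}\le e^{-n/64}\le24/n$, the round costs at most
\[
32/n+4/(k\sqrt n).
\]

\emph{Regret accumulation.}
Put $\ell=\lceil L\rceil\le B$. If $\ell<64d$, then $L$ is bounded by a universal constant, and always choosing action $0$ proves (b). Otherwise, the learner spends at most $1/q=144B/d$ rounds in expectation at each count $n<\ell$, and at most $T$ rounds at larger counts. Its regret is at most
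\[
2^{-d}\sigma\left\{\frac{144B}d\left(32d+32\log\ell+\frac{8\sqrt\ell}k\right)
+T\left(\frac{32}\ell+\frac4{k\sqrt\ell}\right)\right\}.
\]
Using $B\le T/L$ and $L\le\ell\le2L$ proves (b).

\emph{Two pure environments.}
Let $d=k=1$. Acquire the first outcome with $S_t=1$ and $z_t=1$. It identifies $\xi$, after which the learner acts optimally. The expected wait is at most $2/q$ rounds, and each costs at most $\sigma/2$. The regret is at most $\sigma/q=12\sqrt B$, which proves (c).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
\emph{Upper bound.}
Theorem~\ref{thm:convex} gives $CL$. If $N^2\le L$, Theorem~\ref{thm:policies} also gives $CN\sqrt{L\log N}$. If $N^2>L$, then $L<N\sqrt L$, so the first bound implies the second.

\emph{Lower bound.}
Parts (a) and (b) of Theorem~\ref{thm:example} give
\[
\Gamma(\calP_{d,k})\ge c\min\left\{\frac L{1+d^{-1}\log(2L)},\ k\sqrt L\right\}.
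\]
For $d=1$, the optimal policy changes only when $w_0$ crosses a multiple of $1/(2k)$, so $2k$ policies represent the family. Taking $k=\lfloor N/2\rfloor$ gives the first lower bound.

For general $d$, an optimal policy is determined by the index with $w_i>1/2$, if there is one, and by the number of thresholds below $w_i$. So $2^dk+1$ policies suffice. Take $d=\lceil\frac12\log_2(2L)\rceil$ and $k=\lceil\sqrt L\rceil$. Then $2^dk+1\le4\sqrt2L+1\le7L$ and $\Gamma(\calP_{d,k})\ge cL$.
\end{proof}

\section{Extended Related Work}
\label{app:related}

\paragraph{Budgeted feedback and acquisition timing.}
The protocol, the PRE/POST distinction, and the use of a rare informative surrogate state to separate them are from \citet{lee2026}. They prove no upper limit on the regret ratio. The rate $T/\sqrt B$ goes back to label-efficient prediction \citep{cesa2005}. Theorem~\ref{thm:general} combines a fully acquired prefix, as in \citet{tucker2023}, with online-to-batch conversion \citep{cesa2004}. We claim no new technique for it.

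\paragraph{The value of adaptive measurement.}
\citet{krieg2024} bound the maximal gain from adaptivity and randomization when a linear operator is approximated on a convex set from noiseless measurements. \citet{sabato2014} and \citet{hanneke2015} compare active and passive sampling in specific regression and classification models. \citet{tao2026} compares information classes under a hard budget when estimating a Bernoulli mean. None of these charges regret for the actions used to collect data. The benefit of low-variance reward sources in bandits is studied by \citet{bhat2026}, where the learner selects the source directly.

\paragraph{Convex models and minimax regret.}
Two-point analysis of convex models is classical \citep{donoho1991}, and it suggests the square root for a single comparison. \citet{abernethy2009} express minimax regret as a Jensen gap and connect corners of the value function to square-root regret. Decision-estimation coefficients give general regret bounds for convex classes \citep{foster2022,chen2024}. These characterize a given observation scheme, whereas we bound the ratio between two schemes uniformly over families.

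\paragraph{Proof techniques.}
Appendix~\ref{app:policies} uses the information-ratio method of \citet{russo2016}. It follows \citet{lattimore2019} in combining that method with minimax duality and a tree of neighboring decisions. In their setting, observability conditions supply the informative actions. Here they are extracted from an arbitrary POST learner, and the near/far split accounts for ties close to the boundary of the family. The iteration in Appendix~\ref{app:convex} resembles the use of iterated Bernstein operators in saturation theory \citep{micchelli1973}. Lemma~\ref{lem:dirichlet} is what makes it apply to every learner, with no dependence on dimension. The examples use the Hadamard code and the usual plug-in argument under a margin condition \citep{audibert2007}.

\end{document}
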